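# Weak convergence of kNN conditional U-processes at a fixed point for functional mixing data: a short proof by coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional U-statistics estimate $\mathbb E[\varphi(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf t]$. Bouzebda and Nezzal stated a uniform central limit theorem for their $k$-nearest-neighbor version, for β-mixing functional data and a VC class whose envelope has $p>2$ conditional moments. We give a short proof at a fixed point $\mathbf t$. By halving blocks repeatedly, we couple the sample with an independent one at negligible cost. For $m\ge2$ we need only part of the original hypotheses, and the limit under the original normalization is zero. For $m=1$ we use three further conditions: a cross-moment bound on the envelope, uniform convergence of the covariances, and a nonincreasing kernel. Examples show that the original statement fails without either of the first two, and also fails if read uniformly in $\mathbf t$. The third condition is used in the original proof as well. With these three conditions we obtain, for every $m$ and after removing the bias, a Gaussian limit at the rate $\sqrt k$.

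**Keywords:** conditional U-process; functional data; kNN estimator; absolute regularity; maximal coupling; VC-classes

**Mathematics Subject Classification:** 60F05, 60F17, 62G08, 62G20

## 1. Introduction and motivations

A U-statistic [11] averages a function of $m$ variables over all $m$-tuples of distinct observations. Stute [19] inserted kernel weights in order to estimate the conditional mean of $\varphi(Y_1,\dots,Y_m)$. For $m=1$ this gives the Nadaraya–Watson estimator. Dependent observations were considered in [10], and dependent functional covariates, for $m=1$, in [13].

Letting $\varphi$ range over a class produces a conditional U-process. The uniform central limit theorem of [1] for β-mixing U-processes was carried to the conditional functional setting in [5], to nearest-neighbor bandwidths in [6], and to single-index models in [4]. Related results cover the nearest-neighbor process of independent Euclidean data with $m=1$ [17], and a single unconditional U-statistic of β-mixing data [8].

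The main theorem of [6] is its Theorem 4.7. The proof follows [1]. It truncates the kernel and applies Hoeffding's decomposition to the dependent sample. The linear term is treated by chaining, Bernstein's inequality and the square root trick. The other terms, written out for $m=2$, are split into six families of blocks and treated by decoupling and chaos inequalities.

### 1.1. Paper contribution

We replace that analysis by one coupling, Lemma 6.2, which is the same for all $m$. Cut the sample in two, make the halves independent, and repeat until all blocks have length one. Cutting long blocks is cheap, because mixing confines the changes to the vicinity of a few cuts. Cutting short blocks is cheap, because two observations near $\mathbf t$ rarely share a block. The costs form two geometric series. What remains is a U-statistic of about $k$ independent observations.

Theorem 3.1 recovers Theorem 4.7 of [6] at a fixed $\mathbf t$. For $m=1$ it requires the additional conditions (H6)–(H8) below. Section 4 shows that fixing $\mathbf t$, (H6) and (H8) repair actual failures of the printed statement. Condition (H7), monotonicity of the kernel, appears in the proof in [6] but not in its statement, and we do not remove it. Under these conditions, Theorem 3.2 gives the limit at the rate $\sqrt k$ for every $m$.

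Several ideas are borrowed:

- Neumann [14] approximated a kernel density estimator of dependent data by one of independent data.
- Induction over dyadic blocks is classical for stationary sums; see [15]. Each cut uses the maximal coupling of Goldstein [9] and Berbee [2].
- Lemma A.1 is a form of Pisier's type 2 property of VC classes [16]. A related entropy bound for block sums is in [3].
- For independent data we condition on the number of local observations, as in [7], and use Hoeffding's averaging [12].

### 1.2. Paper organization

Section 2 gives the model and conditions, Section 3 the theorems, and Section 4 the counterexamples. Section 5 concludes. The theorems are proved in Section 6 from three lemmas, which are proved in Appendix A. Appendix B states the classical results used.

## 2. The functional framework

### 2.1. Generality on the model

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be strictly stationary with marginal law $P$. Here $X_i$ lies in a semi-metric space $(\mathcal X,d)$ with measurable balls, and $Y_i$ lies in a Polish space $\mathcal Y$. Put
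$$\beta(U,V)=\sup_D|P_{U,V}(D)-(P_U\otimes P_V)(D)|,\qquad \beta(s)=\sup_l\beta\big((Z_i)_{i\le l},(Z_i)_{i\ge l+s}\big).$$

Fix $\mathbf t=(t_1,\dots,t_m)$ and integers $k=k_n\to\infty$ with $\tau:=k/n\to0$. Let $\mathscr F$ be a class of measurable functions on $\mathcal Y^m$ with a measurable envelope $F\ge1$. Let $I(m,n)$ be the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$, and write
$$S_n(g)=\sum_{\mathbf i\in I(m,n)}g(Z_{\mathbf i}),\qquad W_{\mathbf h}(\mathbf z)=\prod_{j=1}^mK\Big(\frac{d(x_j,t_j)}{h_j}\Big).$$
Let $H_j$ be the $k$th smallest of the distances $d(X_i,t_j)$, $i\le n$, and let $\mathbf H=(H_1,\dots,H_m)$. The estimator (with $0/0=0$), the regression function and its smoothed version are
$$\widehat r_n(\varphi)=\frac{S_n(\varphi W_{\mathbf H})}{S_n(W_{\mathbf H})},\qquad r(\varphi,\mathbf u)=\mathbb E_{P^m}[\varphi(\mathbf Y)\mid\mathbf X=\mathbf u],\qquad r_{\mathbf h}(\varphi)=\frac{P^m(\varphi W_{\mathbf h})}{P^mW_{\mathbf h}}.$$

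Let $\phi_j(h)=\mathbb P(d(X_1,t_j)\le h)$, and let $\phi_j^{-1}(u)$ be the least $h$ with $\phi_j(h)\ge u$. The following objects depend on $n$:
$$B_j=\{z:d(x,t_j)\le\phi_j^{-1}(2\tau)\},\qquad B=\bigcup_jB_j,\qquad A=\prod_jB_j,\qquad G=F\mathbf 1_A.$$
With $\mathbf h_n=(\phi_j^{-1}(\tau))_{j\le m}$, put $g_{\varphi,\mathbf h}=(\varphi-r_{\mathbf h}(\varphi))W_{\mathbf h}$ and $g_\varphi=g_{\varphi,\mathbf h_n}$. Note that $P^mg_{\varphi,\mathbf h}=0$. The normalized first projection and its covariance are
$$\Pi g(z)=\tau^{1/2-m}\sum_{j=1}^m\int g(z_1,\dots,z_{j-1},z,z_{j+1},\dots,z_m)\prod_{l\ne j}P(dz_l),$$
$$\Sigma_n(\varphi,\psi)=\kappa^{-2}P(\Pi g_\varphi\,\Pi g_\psi),$$
where $\kappa$ is defined in (H1).

A class with envelope $F$ is *of VC type* if it is pointwise measurable and, for some $c,v$, it can be covered by $(c/\varepsilon)^v$ balls of radius $\varepsilon\|F\|_{L_2(Q)}$ in $L_2(Q)$. This is required for all $0<\varepsilon\le1$ and all finite $Q$ with $0<QF^2<\infty$. Pointwise measurable VC-subgraph classes are of VC type [20, Theorem 2.6.7].

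Throughout, $n$ is large, $C$ denotes constants independent of $n$, and $\|\cdot\|_{\mathscr G}$ is the supremum over $\mathscr G$. Probabilities are outer where necessary.

### 2.2. Conditions and comments

**(H1) Small balls and kernel.** Each $\phi_j$ is continuous near $0$, with $\phi_j(0)=0<\phi_j(h)$ for $h>0$. Also $0\le K\le\mathbf 1_{[0,1]}$, and $\mathbb EK(d(X_1,t_j)/h)/\phi_j(h)\to\kappa_j>0$ as $h\to0$. Put $\kappa=\prod_j\kappa_j$.

**(H2) The class.** $\mathscr C=\{\varphi W_{\mathbf h}:\varphi\in\mathscr F\cup\{1\},\ \mathbf h\in(0,\infty)^m\}$ is of VC type with envelope $F$.

**(H3) Moments.** For some $p>2$, all $i\ne i'$ and all tuples $\mathbf i$ of distinct positive integers,
$$\mathbb P(Z_i\in B,\ Z_{i'}\in B)\le C\tau^2,\qquad \mathbb EG^p(Z_{\mathbf i})\le C\tau^m.$$

**(H4) Mixing.** $\beta(s)=o(s^{-(2p-2)/(p-2)})$. The exponent exceeds $2$.

**(H5) Bias.** For some $\gamma>0$, all $\varphi\in\mathscr F$ and all $\mathbf u$ near $\mathbf t$,
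$$|r(\varphi,\mathbf u)-r(\varphi,\mathbf t)|\le C\max_jd(u_j,t_j)^\gamma.$$
Moreover $a_n:=\sqrt{n\tau^m}\to\infty$, and there are $\tilde h_n$ with $a_n\tilde h_n^\gamma\to0$ and $\sqrt k\,(\phi_j(\tilde h_n)/\tau-1)\to\infty$ for each $j$.

*Additional conditions*

**(H6)** $\mathbb E[G(Z_{\mathbf i})G(Z_{\mathbf j})]\le C\tau^{m+1}$ for all tuples of distinct indices that differ in exactly one coordinate.

**(H7)** $K$ is nonincreasing on $[0,\infty)$.

**(H8)** $\Sigma_n$ converges uniformly on $\mathscr F\times\mathscr F$ to a function $\Sigma$.

**Remark 2.1.** Suppose $f\ge0$ and $\mathbb Ef(Z_{i_1},\dots,Z_{i_l})\le c$ for all distinct indices. The bound persists when the variables are divided into groups and the groups are made independent. Indeed, shifting the groups far apart makes their joint law converge in total variation to the product law. Apply this to $f\wedge R$ and let $R\to\infty$. (The same device is used in [8].) In particular $P^mG^p\le C\tau^m$.

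*Comments*

Labels (C.·) refer to [6]. We read its conditions as holding near $\mathbf t$, for small bandwidths and for every tuple of distinct observations, with $K\ge0$. The regression is taken under the product law, as is the centering in [6, (4.7)]. With this reading, the hypotheses of its Theorem 4.7 imply (H1)–(H5).

- (H1) follows from (C.1′) and (C.3′), after rescaling $K$.
- (H2) follows from the VC-subgraph assumption. Adding $\varphi=1$ costs nothing: to cover $\{W_{\mathbf h}\}$, fix $\mathbf y$ at a point where some $\varphi$ is nonzero.
- For (H3), we use (C.1.2) only for disjoint tuples, where it gives $\mathbb P(Z_{\mathbf i}\in A,Z_{\mathbf j}\in A)\le C\tau^{2m}$. By Remark 2.1, any $l$ of these $2m$ constraints hold together with probability at most $C\tau^l$. Take $l=2$ and $l=m$, and apply (C.4.2).
- For (H4), monotonicity of $\beta$ and (C.5.1) give $s^{1+\delta}\beta(s)^{1-2/p}\to0$, with $1+\delta>2-2/p$.
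- For (H5), the Hölder bound is (C.2.1), and $a_n\to\infty$ follows from (C.5.2). Take for $\tilde h_n$ the upper bandwidth $\tilde h'_n$ of [6]. Its bias condition gives $a_n\tilde h_n^\gamma\to0$. By (C.8), $\phi_j(\tilde h_n)\ge\tau/\rho_{n,j}$ and $k(1/\rho_{n,j}-1)^2\to\infty$.

The additional conditions have counterparts in [6]. A conditional cross-moment bound of the kind in (H6) is used in [6, (A.36)]. For bounded $F$, (H6) follows from (C.1.2) by taking $l=m+1$ above. For independent data it follows from (H3) and Cauchy–Schwarz. Condition (H7) is weaker than (C.3.2), which the proof of Theorem 4.7 invokes through [6, (A.48) and (8.93)]. Existence of the limiting covariances is presupposed in [6, (4.10)].

## 3. Uniform central limit theorems

The first result is Theorem 4.7 of [6] at a fixed point.

**Theorem 3.1.** *Fix $\mathbf t$ and assume (H1)–(H5). If $m=1$, assume also (H6)–(H8). Then*
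$$\Big\{\sqrt{n^{1-m}k^m}\,\big(\widehat r_n(\varphi)-r(\varphi,\mathbf t)\big):\varphi\in\mathscr F\Big\}$$
*converges in law in $\ell^\infty(\mathscr F)$ to a centered Gaussian process. The limit has a version whose paths are bounded and uniformly continuous for the $L_2(P^m)$ distance. Its covariance is $\Sigma$ if $m=1$, and zero if $m\ge2$.*

The random normalization in [6, (4.4)] is a constant multiple of $(n\prod_j\phi_j(H_j))^{1/2}$. By Lemma 6.1 this quantity is $a_n(1+o_{\mathbb P}(1))$, so either normalization may be used.

**Theorem 3.2.** *Fix $\mathbf t$ and $m\ge1$, and assume (H1)–(H4), (H6) and (H7). Then $\sqrt k\,(\widehat r_n-r_{\mathbf H})$ converges in law in $\ell^\infty(\mathscr F)$ to a tight Gaussian process if and only if (H8) holds. In that case the limit is centered, has covariance $\Sigma$, and has a version with the path properties of Theorem 3.1.*

**Remark 3.3.** Let $m=1$. Assume the Hölder bound in (H5), and that $\mathbb EK^2(d(X_1,t)/h)/\phi_1(h)\to\kappa'$, as in (C.3′). If the maps $u\mapsto\operatorname{Cov}(\varphi(Y),\psi(Y)\mid X=u)$ are equicontinuous at $t$, conditioning on $X$ gives (H8) with
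$$\Sigma(\varphi,\psi)=\kappa'\kappa^{-2}\operatorname{Cov}(\varphi(Y),\psi(Y)\mid X=t).$$

For general $m$, suppose that $X_1$ and $Y_1$ are independent, $K=\mathbf 1_{[0,1]}$, $\varphi$ is symmetric, and the $t_j$ are at positive distances from one another. Then $\Sigma(\varphi,\varphi)=m\operatorname{Var}\mathbb E_{P^m}[\varphi(\mathbf Y)\mid Y_1]$. So the limit in Theorem 3.2 is nondegenerate in general.

## 4. Some counterexamples

This section is not used in the proofs. Each example satisfies the hypotheses listed in Theorem 4.7 of [6], with the conditions on pairs of tuples read for disjoint tuples. In each, $K=\mathbf 1_{[0,1]}$, $r\equiv0$, and $\tau$ decays like a power of $n$. The bias condition therefore holds with $\gamma$ large.

### 4.1. The convergence need not be uniform in $\mathbf t$

Let $m\ge1$, $c=1/(2m)$, $2\alpha=1+c(m-3/2)$ and $k=\lfloor n^{1-c}\rfloor$. Take i.i.d. data with $Y=(X,\xi,U,\epsilon)$. The components are independent and uniform on $\mathbb T=\mathbb R/\mathbb Z$, $\mathbb T^{m-1}$, $(0,1)$ and $\{\pm1\}$, respectively. Let $\varphi$ be the sum, over all orderings of its arguments, of
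$$\epsilon_1U_1^{-\alpha}\prod_{j=2}^m\mathbf 1\{d(X_j,\xi_{1,j-1})\le U_1^c\}.$$
Since $2\alpha<1+c(m-1)$, its conditional $p$th moment is bounded and continuous for some $p>2$.

With probability bounded away from zero, some $U_i$ lies in $[1/n,2/n]$. Take $\mathbf t=(X_i,\xi_i)$ for the first such $i$. With probability tending to one, $H_j\le n^{-c}$ for $j\ge2$. The numerator of $\widehat r_n(\varphi)$ is then $\sum_l\epsilon_lc_l$, where the $c_l\ge0$ do not depend on the signs and $c_i\ge n^\alpha k^{m-1}/C$.

This sum has modulus at least $c_i$ with conditional probability at least $1/2$, and the denominator is at most $k^m$. Hence, with probability bounded away from zero,
$$a_n\sup_{\mathbf t}|\widehat r_n(\varphi)|\ge a_nn^\alpha/(Ck)\asymp n^{c/4}.$$

### 4.2. Condition (H8) cannot be dropped

Let $m=1$, $t=0$ and $k=\lfloor\sqrt n\rfloor$. Take i.i.d. data with $X$ uniform on $[0,1]$. Given $X$, let $Y$ be a pair of symmetric signs with correlation $\sin\log(1/X)$. Let $\mathscr F$ consist of the two coordinate maps $\varphi,\psi$. Their conditional variances are constant, but
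$$\Sigma_n(\varphi,\psi)=\tfrac12\big(\sin\log(1/\tau)+\cos\log(1/\tau)\big)$$
has no limit. By Theorem 3.2 there is no Gaussian limit.

### 4.3. Condition (H6) cannot be dropped

Let $m=1$, $t=0$, $p=3$ and $k=\lfloor n^{7/12}\rfloor$. Let $\ell$ run through an infinite sequence of primes, each at least twice the previous one. Independently for each $i\in\mathbb Z$ and each $\ell$, a cluster occupies the times $i,\dots,i+\ell-1$ with probability $\ell^{-6}$. Each cluster carries independent uniform points $a,b\in\mathbb F_\ell^2$.

At a covered time $i$, use the longest covering cluster, and the earliest among equals. Set $Y_i=a+ib$ and $X_i=\ell^{-5/2}\zeta_i$, where the $\zeta_i$ are i.i.d. with a continuous density supported in $[1/4,1/2]$. At other times, $X_i$ is an independent uniform variable on $[0,1]$ and $Y_i$ is an extra point. The planes are regarded as disjoint, and
$$\mathscr F=\{\ell^{5/6}(\mathbf 1_L-\ell^{-1}\mathbf 1_{\mathbb F_\ell^2}):L\text{ a line in some }\mathbb F_\ell^2\}.$$

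The hypotheses hold for the following reasons.

- Two lines share at most one point, which gives the VC-subgraph property.
- Given the cluster positions and all covariates, the $\varphi(Y_i)$ are centered and pairwise independent. This gives (C.2.3).
- Given $X_i=x$, an $\ell$-cluster is used with probability at most $C\ell^{-5/2}$, continuously in $x$, and only if $\ell^{5/2}x\in[1/4,1/2]$. This gives (C.2.2), (C.4.2), and (H8) with $\Sigma=0$.
- A given time is covered by a cluster with $\ell^{-5/2}\le4h$ with probability $O(h^2)$. This gives $\phi_1(h)\asymp h$ and (C.1.2).
- Deleting the clusters that span a gap of length $s$ makes its two sides independent. Hence $\beta(s)\le C\sum_{\ell>s}\ell^{-5}\le Cs^{-5}$, and (C.5) holds with $\delta=1/2$ and $s_n=\lceil n^{1/4}\rceil$.

Take $n=\ell^6$, so that $\tau\sim\ell^{-5/2}$. With probability bounded away from zero, exactly one cluster of length at least $\ell$ meets $[1,n]$, and it has length $\ell$ and lies inside $[1,n]$. By Lemma 6.1, outside an event of vanishing probability, all its points are among the $k$ nearest neighbors. Its responses lie on one line. For that line,
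$$\sqrt k\,\widehat r_n(\varphi)=\ell^{5/6}(\ell-1)/\sqrt k\sim\ell^{1/12}.$$
So the process is not bounded in probability.

## 5. Concluding remarks

Dependence is handled in Lemma 6.2 and in a variance bound for the neighbor counts. The block condition (C.5.2) is used only to ensure $a_n\to\infty$.

We have not decided whether (H7) can be removed when $m=1$. It serves only to show that $W_{\mathbf H}$ is close to $W_{\mathbf h_n}$. The almost complete consistency results of [6, Section 3] are separate statements and are not treated here.

## 6. Mathematical developments

Conditions (H1)–(H4) are in force from now on. Put $\theta=1/2-1/p$.

### Preliminaries of the proofs

**Lemma 6.1.** *For $0<u<\sqrt k$, let $h_j^\pm=\phi_j^{-1}(\tau(1\pm u/\sqrt k))$. Then $\mathbb P(H_j\notin[h_j^-,h_j^+])\le C/u^2$.*

Take $u=k^{1/4}$ and $\mathcal H_n=\prod_j[h_j^-,h_j^+]$, so that $\mathbb P(\mathbf H\in\mathcal H_n)\to1$. For $\mathbf h\in\mathcal H_n$, the weight $W_{\mathbf h}$ vanishes outside $A$. Uniformly in such $\mathbf h$ and in $\varphi$, (H1) and Remark 2.1 give
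$$P^mW_{\mathbf h}=\kappa\tau^m(1+o(1)),\qquad |r_{\mathbf h}(\varphi)|\le C_0,\tag{6.1}$$
for some $C_0\ge1$. Define
$$\mathscr G=\Big\{\mathbf 1_A\sum_{l=1}^4c_lf_l:\ f_l\in\mathscr C,\ |c_l|\le C_0\Big\}.$$
Covering each $f_l$ and $c_l$ separately shows that $\mathscr G$ is of VC type, with envelope $4C_0G$ and constants independent of $n$. It contains $W_{\mathbf h}$, $g_{\varphi,\mathbf h}$ and $g_{\varphi,\mathbf h}-g_{\psi,\mathbf h'}$ for $\mathbf h,\mathbf h'\in\mathcal H_n$.

These kernels depend on an argument $z$ only through its *reduced value*. This is $(d(x,t_1),\dots,d(x,t_m),y)$ if $z\in B$, and an isolated point $o$ otherwise. In the next two lemmas we replace $Z_i$ by its reduced value, keeping the notation. The state space is then Polish, and $\beta(s)$ does not increase.

**Lemma 6.2 (coupling).** *On an extension of the probability space there are i.i.d. $Z_1^*,\dots,Z_n^*$ with law $P$ such that, with $S_n^*(g)=\sum_{\mathbf i\in I(m,n)}g(Z^*_{\mathbf i})$,*
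$$R_n:=k^{1/2-m}\|S_n-S_n^*\|_{\mathscr G}=O_{\mathbb P}(\tau^{-\theta}).$$
*If (H6) holds, then $R_n=o_{\mathbb P}(1)$.*

Let $M$ be the number of $Z_i^*$ in $B$, and let $Q=P(\cdot\mid B)$. With $(M)_m=M(M-1)\cdots(M-m+1)$, put
$$T_n(g)=k^{1/2-m}\{S_n^*(g)-(M)_mQ^mg\}.$$

**Lemma 6.3 (independent data).**

*(a) $\|T_n\|_{\mathscr G}=O_{\mathbb P}(1)$.*

*(b) For $g\in\mathscr G$ we have $P(\Pi g)^2\le C\tau^{-m}P^mg^2\le C$ and $P|\Pi g|^p\le C\tau^{1-p/2}$. If $P^mg=0$, then*
$$\mathbb E\Big(T_n(g)-n^{-1/2}\sum_{i\le n}\Pi g(Z_i^*)\Big)^2\le C/k.$$

*(c) If $\mathscr D_n\subset\mathscr G$ consists of $P^m$-centered kernels and $\sup_{\mathscr D_n}P(\Pi g)^2\to0$, then $\|T_n\|_{\mathscr D_n}=o_{\mathbb P}(1)$.*

The variable $M$ is binomial with mean $nP(B)\in[2k,2mk]$, so $(M)_m/P(B)^m=n^m(1+o_{\mathbb P}(1))$. By (6.1) and Lemma 6.3(a), $k^{-m}S_n^*(W_{\mathbf h})=\kappa+o_{\mathbb P}(1)$ uniformly on $\mathcal H_n$. Therefore, on $\{\mathbf H\in\mathcal H_n\}$ and uniformly in $\varphi$,
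$$\sqrt k\,\big(\widehat r_n(\varphi)-r_{\mathbf H}(\varphi)\big)=\frac{k^{1/2-m}S_n(g_{\varphi,\mathbf H})}{k^{-m}S_n(W_{\mathbf H})}=\frac{T_n(g_{\varphi,\mathbf H})+O(R_n)}{\kappa+o_{\mathbb P}(1)+O(R_n/\sqrt k)},\tag{6.2}$$
whenever the denominator is nonzero.

### Proof of Theorem 3.2

*Removing the random bandwidth.* By (H7), $|W_{\mathbf h}-W_{\mathbf h_n}|\le\Delta:=W_{\mathbf h^+}-W_{\mathbf h^-}\le1$ for $\mathbf h\in\mathcal H_n$. By (6.1), $P^m\Delta=o(\tau^m)$, and hence
$$P^m(G^2\Delta)\le(P^mG^p)^{2/p}(P^m\Delta)^{1-2/p}=o(\tau^m).$$
It follows that $r_{\mathbf h}(\varphi)-r_{\mathbf h_n}(\varphi)=o(1)$ and $P^m(g_{\varphi,\mathbf h}-g_\varphi)^2=o(\tau^m)$, uniformly in $\varphi$ and $\mathbf h\in\mathcal H_n$. Lemma 6.3(b),(c), Lemma 6.2 and (6.2) now give
$$\|\sqrt k\,(\widehat r_n-r_{\mathbf H})-\mathbb G_n\|_{\mathscr F}=o_{\mathbb P}(1),\qquad\text{where }\mathbb G_n(\varphi)=T_n(g_\varphi)/\kappa.$$

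*Finite-dimensional laws.* By Lemma 6.3(b), $\mathbb G_n(\varphi)$ is within $o_{\mathbb P}(1)$ of a normalized sum of centered i.i.d. variables. Lyapunov's condition holds because $n^{1-p/2}P|\Pi g_\varphi|^p\le Ck^{1-p/2}\to0$. Thus any fixed number of values of $\mathbb G_n$ are asymptotically centered normal along every subsequence on which their matrix $\Sigma_n$ converges. This remains true if the functions depend on $n$.

*Sufficiency of (H8).* Let $\varrho_n$ and $\varrho$ be the standard deviation semi-metrics of $\Sigma_n$ and $\Sigma$. Then $\varrho_n\to\varrho$ uniformly. Lemma 6.3(b), together with Cauchy–Schwarz applied to $r_{\mathbf h_n}(\varphi-\psi)$, gives
$$\varrho_n(\varphi,\psi)\le C\tau^{-m/2}\|(\varphi-\psi)W_{\mathbf h_n}\|_{L_2(P^m)}.\tag{6.3}$$
By (H2), $\mathscr F$ is totally bounded for each $\varrho_n$, and hence for $\varrho$.

For any $\delta_n\to0$, Lemma 6.3(c) applies to $\{g_\varphi-g_\psi:\varrho(\varphi,\psi)\le\delta_n\}$. This is asymptotic equicontinuity. By B.4, $\mathbb G_n$ converges to a tight Gaussian process with bounded, uniformly $\varrho$-continuous paths.

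Given $\varepsilon>0$, inequality (6.3) for one large $n$ shows that $\varrho(\varphi,\psi)\le\varepsilon+C_\varepsilon\|\varphi-\psi\|_{L_2(P^m)}$. So the paths are also uniformly continuous for the $L_2(P^m)$ distance.

*Necessity of (H8).* Suppose $\mathbb G_n$ converges to a tight Gaussian process $\mathbb G$ with covariance $\Sigma$. Take any sequences $\varphi_n,\psi_n$. By B.4, the bounded Lipschitz distance between the laws of $(\mathbb G_n(\varphi_n),\mathbb G_n(\psi_n))$ and $(\mathbb G(\varphi_n),\mathbb G(\psi_n))$ tends to zero.

The means and covariances involved are bounded. Along any subsequence on which they converge, the two normal limits must agree. Hence $\Sigma_n(\varphi_n,\psi_n)-\Sigma(\varphi_n,\psi_n)\to0$, which is (H8). ∎

### Proof of Theorem 3.1

The number $r_{\mathbf h}(\varphi)$ is a weighted average of $r(\varphi,\mathbf u)$ over $\{d(u_j,t_j)\le h_j\text{ for all }j\}$. By Lemma 6.1 and (H5), $\max_jH_j\le\tilde h_n$ with probability tending to one. On that event,
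$$a_n\|r_{\mathbf H}-r(\cdot,\mathbf t)\|_{\mathscr F}\le Ca_n\tilde h_n^\gamma\to0.$$

If $m=1$, then $a_n=\sqrt k$ and Theorem 3.2 finishes the proof.

If $m\ge2$, then $k\tau\ge a_n^2\to\infty$. Since $\theta<1/2$, Lemma 6.2 gives $R_n/\sqrt k=o_{\mathbb P}(1)$. By (6.2) and Lemma 6.3(a),
$$a_n\|\widehat r_n-r_{\mathbf H}\|_{\mathscr F}=O_{\mathbb P}(\tau^{(m-1)/2-\theta})=o_{\mathbb P}(1).\qquad∎$$

## A. Proofs of lemmas

One maximal inequality serves for both Lemma 6.2 and Lemma 6.3.

**Lemma A.1.** *Let $\mathscr H$ be of VC type with envelope $G$. Let $\mu_1,\dots,\mu_N$ be independent, finitely supported random signed measures. Put $D^2=\sum_i(|\mu_i|G)^2$ and $\sigma^2=\sup_{g\in\mathscr H}\sum_i(\mu_ig)^2\le D^2$. If $\mathbb ED^2<\infty$, then*
$$\mathbb E\Big\|\sum_i(\mu_i-\mathbb E\mu_i)\Big\|_{\mathscr H}\le C(\mathbb E\sigma^2)^{1/4}(\mathbb ED^2)^{1/4}\le C(\mathbb ED^2)^{1/2},$$
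*where $C$ depends only on the VC constants.*

*Proof.* On $\{G>0\}$, define the measure $\nu=\sum_i(|\mu_i|G)\,G^{-1}|\mu_i|$. Then $\nu G^2=D^2$. By Cauchy–Schwarz,
$$\sum_i\big(\mu_i(g-g')\big)^2\le\nu(g-g')^2.$$
So the set of vectors $(\mu_ig)_{i\le N}$ is covered by $(cD/u)^v$ Euclidean balls of radius $u\le D$. By B.2, the expectation is at most
$$C\,\mathbb E\int_0^\sigma(D/u)^{1/2}\,du=2C\,\mathbb E\sqrt{\sigma D}.$$
Hölder's inequality concludes. ∎

### Proof of Lemma 6.1

Let $N(h)=\#\{i\le n:d(X_i,t_j)\le h\}$, for $h\le\phi_j^{-1}(2\tau)$. The covariance of two of its summands at lag $s$ is at most $\min(C\tau^2,\beta(s))\le C\tau\beta(s)^{1/2}$. This is summable by (H4), so $\operatorname{Var}N(h)\le Ck$.

Now $H_j\le h$ exactly when $N(h)\ge k$, and $\mathbb EN(h_j^\pm)=k\pm u\sqrt k$. Apply Chebyshev's inequality. ∎

### Proof of Lemma 6.2

*Step 1: halving the blocks.* Let $U_1,U_2$ be the two halves of $(Z_1,\dots,Z_{2q})$, and let $\mathbf o=(o,\dots,o)$. For $0\le f\le1$, the function
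$$f(u_1,u_2)-f(u_1,\mathbf o)-f(\mathbf o,u_2)+f(\mathbf o,\mathbf o)$$
has the same integral as $f$ against $P_{U_1,U_2}-P_{U_1}\otimes P_{U_2}$. It is bounded by $2$ and vanishes unless both halves visit $B$. By (H3), therefore, $\beta(U_1,U_2)\le C(q\tau)^2$.

Use B.1 to replace $U_2$ by a copy independent of $U_1$. Let $E_s$ be the event that this changes some position $\ge s$ of the second half. Then
$$\mathbb P(E_s)\le\min\{\beta(s),\,C(q\tau)^2\}.\tag{A.1}$$

Let $N$ be the least power of two with $N\ge n$. Start from $(Z_1,\dots,Z_N)$. For $q=N/2,N/4,\dots,1$, perform this replacement independently in each block of length $2q$. After level $q$, the blocks of length $q$ are independent copies of $(Z_1,\dots,Z_q)$. The last level produces the i.i.d. sample $Z^*$. At level $q$, fewer than $n/q$ blocks are cut.

*Step 2: the change at one level.* Let $V$ and $V'$ be the sequences before and after level $q$. "Block" now means a block of length $2q$. The restrictions of $(V,V')$ to different blocks are independent.

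For $\mathbf i\in I(m,n)$, let $V^j_{\mathbf i}$ be the tuple that uses $V'$ in the blocks containing $i_1,\dots,i_j$, and $V$ elsewhere. The change in the statistic is
$$\sum_{\mathbf i}\{g(V_{\mathbf i})-g(V'_{\mathbf i})\}=\sum_{j=1}^m\sum_{\mathbf i}\{g(V^{j-1}_{\mathbf i})-g(V^j_{\mathbf i})\}.$$
Call the term $(j,\mathbf i)$ *isolated* if no other index of $\mathbf i$ lies in the block of $i_j$, and *crowded* otherwise.

*Step 3: crowded terms.* Let $L=\lceil n^{1/3}\rceil$. By (A.1) and (H4), the probability that any level changes a position beyond $L$ in any second half is at most
$$\sum_{q>L}(n/q)\beta(L)\le2n\beta(L)/L\to0.$$

Outside this event, a nonzero crowded term has an index that lies among the first $L$ positions of a second half and shares its block with another index. At each level, the number of such tuples is at most
$$m^2\cdot(n/q)L\cdot2q\cdot n^{m-2}=2m^2Ln^{m-1}.$$
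By (H3) and Remark 2.1, the supremum over $\mathscr G$ of each term has mean at most $C\tau^m$. There are $O(\log n)$ levels. So all crowded terms together contribute
$$O_{\mathbb P}(k^mn^{-1}L\log n)=o_{\mathbb P}(k^{m-1/2}).$$

*Step 4: isolated terms.* Fix $j$ and the $m-1$ indices other than $i_j$. The corresponding entries $w$ are the same in $V^{j-1}_{\mathbf i}$ and $V^j_{\mathbf i}$, and they do not depend on $i_j$. Write $(z,w)$ for the tuple with $z$ inserted in place $j$. The sum over $i_j$ equals $\sum_I\mu_Ig$, where $I$ runs over the blocks containing none of the fixed indices and
$$\mu_I=\sum_{i\in I,\ i\le n}\big(\delta_{(V_i,w)}-\delta_{(V_i',w)}\big).$$
These blocks are independent of $w$. Given $w$, the $\mu_I$ are therefore independent and centered.

All terms vanish outside $\Omega'=\{w_l\in B_l\text{ for all }l\ne j\}$. By Remark 2.1, $2\tau\,\mathbb P(\Omega')\le\mathbb EG(V_i,w)\le C\tau^m$. So the measure $\mathbb P'=\tau^{1-m}\mathbb P(\,\cdot\cap\Omega')$ has mass at most $C$.

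Let $\rho_q$ be the largest value of $\||\mu_I|G\|_{L_2(\mathbb P')}$ over $I$, $j$ and the fixed indices. Apply Lemma A.1 given $w$, and then Cauchy–Schwarz under $\mathbb P'$:
$$\mathbb E\Big\|\sum_I\mu_I\Big\|_{\mathscr G}\le C\tau^{m-1}\sqrt{n/q}\;\rho_q.$$
There are at most $mn^{m-1}$ choices of $j$ and the fixed indices. Put $x=q\tau$. The isolated terms of all levels thus contribute, in mean, at most
$$Ck^{m-1/2}\sum_qx^{-1/2}\rho_q.\tag{A.2}$$

*Step 5: the cost of one cut.* Let $\xi_s$ and $\xi_s'$ be the values of $G(V_i,w)$ and $G(V'_i,w)$ at position $s$ of the second half of $I$. Then
$$|\mu_I|G\le\sum_{s\le q}(\xi_s+\xi_s')\mathbf 1_{E_s}.$$
Since $E_s$ is independent of $w$, we have $\mathbb P'(E_s)\le C\,\mathbb P(E_s)$. Remark 2.1 gives $\mathbb E'\xi_s^p\le C\tau$. Under (H6) it also gives $\mathbb E'\xi_s\xi_{s'}\le C\tau^2$ for $s\ne s'$. The same bounds hold for $\xi'$.

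Choose $0\le l\le q$. For the first $l$ positions, use
$$\sum_{s\le l}\xi_s\le\max_{s\le l}\xi_s+\Big(\sum_{s\ne s'\le l}\xi_s\xi_{s'}\Big)^{1/2}.$$
To check this, let $S$ be the left side and note that $(S-\max_s\xi_s)^2\le\sum_s\xi_s(S-\xi_s)$.

The maximum has $L_p(\mathbb P')$ norm at most $C(l\tau)^{1/p}$. Apply Hölder's inequality $\|\xi\mathbf 1_E\|_2\le\|\xi\|_p\mathbb P'(E)^\theta$ to the maximum with $E=E_1$, and to each $\xi_s$, $s>l$, with $E=E_s$. By (A.1),
$$\rho_q\le C\Big\{(l\tau)^{1/p}\min(1,x)^{2\theta}+l\tau+\tau^{1/p}\sum_{l<s\le q}\beta(s)^\theta\Big\}.\tag{A.3}$$
For $l=0$, condition (H6) is not needed.

Condition (H4) says that $\eta_l:=\sup_{s>l}s^{1-1/p}\beta(s)^\theta$ tends to zero. The last term in (A.3) is at most $p\,\eta_lx^{1/p}$.

*Step 6: summing over levels.* The variable $x$ runs through $\tau,2\tau,4\tau,\dots$. Taking $l=0$ bounds the sum in (A.2) by $C\sum_qx^{-\theta}\le C\tau^{-\theta}$. This proves the first assertion.

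Assume (H6), and fix $\varepsilon\in(0,1)$.

- For $x\le\varepsilon$, take $l=q$. Then $x^{-1/2}\rho_q\le C(x^\theta+x^{1/2})$, and these levels sum to at most $C\varepsilon^\theta$.
- For $x>\varepsilon$, take $l=\lfloor\tau^{-1/2}\rfloor$, which is less than $q$ for large $n$. Since $l\tau\to0$ and $\eta_l\to0$, we have $x^{-1/2}\rho_q\le o(1)(x^{-1/2}+x^{-\theta})$ uniformly in $q$. These levels sum to $o(1)$.

Letting $n\to\infty$ and then $\varepsilon\to0$ proves the second assertion. ∎

### Proof of Lemma 6.3

(a) We may work on $\{k\le M\le3mk\}$, whose probability tends to one. Given $M$, the observations in $B$ are i.i.d. with law $Q$, and $S_n^*(g)/(M)_m$ is their U-statistic.

Put $N=\lfloor M/m\rfloor$. This U-statistic is the average, over all permutations of the $M$ points, of the mean of $g$ over $N$ consecutive disjoint $m$-tuples. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. with law $Q^m$, and note that $Q^mG^p\le C$. For any $\mathscr H$ of VC type with envelope $CG$, the triangle inequality and Lemma A.1 with $\mu_i=\delta_{\zeta_i}$ give
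$$\mathbb E\big[\|T_n\|_{\mathscr H}\mid M\big]\le C\Big(\mathbb E\sup_{g\in\mathscr H}\frac1N\sum_{i\le N}g^2(\zeta_i)\Big)^{1/4}.\tag{A.4}$$
The right side is bounded. Take $\mathscr H=\mathscr G$.

(b) Since $g$ vanishes outside $A$, Hölder's inequality gives
$$P|\Pi g|^b\le C\tau^{1-b/2-m}P^m|g|^b,\qquad b\in\{2,p\}.$$
This proves the two moment bounds.

Let $g_J$ be $g$ with the coordinates outside $J$ integrated against $P$. Cauchy–Schwarz gives $P^{|J|}g_J^2\le(2\tau)^{m-|J|}P^mg^2\le C\tau^{2m-|J|}$. By B.3, for centered $g$,
$$\mathbb E\Big(S_n^*(g)-(n-1)_{m-1}\tau^{m-1/2}\sum_i\Pi g(Z_i^*)\Big)^2\le Ck^{2m-2}.$$
Multiply by $k^{1-2m}$ and use $(n-1)_{m-1}=n^{m-1}(1+O(1/n))$.

(c) Fix $\varepsilon\in(0,1)$. The class $\mathscr D_n$ contains an $\varepsilon/2$-net for $L_1(Q^m)$ whose size is bounded independently of $n$. By (b), the maximum of $|T_n|$ over this net tends to zero in probability. It remains to bound $T_n$ on
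$$\mathscr H_\varepsilon=\{g-g':g,g'\in\mathscr G,\ Q^m|g-g'|<\varepsilon\}.$$
This class is pointwise measurable by dominated convergence. Both it and the class of its absolute values are of VC type with envelope $CG$, uniformly in $n$ and $\varepsilon$. By Lemma A.1,
$$\mathbb E\sup_{f\in\mathscr H_\varepsilon}\frac1N\sum_i|f(\zeta_i)|\le\varepsilon+CN^{-1/2}.$$
Also $f^2\le\varepsilon^{-1/2}|f|+C\varepsilon^{(p-2)/2}G^p$ for $f\in\mathscr H_\varepsilon$. So the right side of (A.4) for $\mathscr H_\varepsilon$ has upper limit at most $C(\varepsilon^{1/2}+\varepsilon^{(p-2)/2})^{1/4}$. Let $\varepsilon\to0$. ∎

## B. Auxiliary results

**B.1. Maximal coupling** ([9], [2]; see [18, Theorem 5.1]). Let $U,V_1,\dots,V_q$ take values in Polish spaces. Using one additional independent uniform variable, one can construct a copy $(V_s')_{s\le q}$ of $(V_s)_{s\le q}$, independent of $U$, such that for every $s\le q$,
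$$\mathbb P(V_i\ne V_i'\text{ for some }i\ge s)=\beta\big(U,(V_s,\dots,V_q)\big).$$

**B.2. Symmetrization and Dudley's bound** [20, Lemma 2.3.6 and Corollary 2.2.8]. For independent integrable processes $\mu_i$ and independent symmetric signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i(\mu_i-\mathbb E\mu_i)\Big\|\le2\,\mathbb E\Big\|\sum_i\epsilon_i\mu_i\Big\|.$$
If $T\subset\mathbb R^N$ lies in the centered ball of radius $\sigma$ and has Euclidean covering numbers $\mathcal N(u)$, then
$$\mathbb E\sup_{a\in T}\Big|\sum_i\epsilon_ia_i\Big|\le C\int_0^\sigma\sqrt{1+\log\mathcal N(u)}\,du.$$

**B.3. Hoeffding's projection bound** [11]. For i.i.d. observations and $g\in L_2(P^m)$ with $P^mg=0$, and with $g_J$ as above,
$$\mathbb E\Big(S_n^*(g)-(n-1)_{m-1}\sum_{i\le n}\sum_{j\le m}g_{\{j\}}(Z_i^*)\Big)^2\le C_m\sum_{|J|\ge2}n^{2m-|J|}P^{|J|}g_J^2.$$

**B.4. Weak convergence** [20, Sections 1.5 and 1.12]. Suppose that the finite-dimensional laws of $\mathbb G_n$ converge and that $(\mathscr F,\varrho)$ is totally bounded. Suppose also that, for every $\delta_n\to0$,
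$$\sup_{\varrho(\varphi,\psi)\le\delta_n}|\mathbb G_n(\varphi)-\mathbb G_n(\psi)|=o_{\mathbb P}(1).$$
Then $\mathbb G_n$ converges in law in $\ell^\infty(\mathscr F)$ to a tight process with bounded, uniformly $\varrho$-continuous paths. Convergence in law to a tight limit implies convergence in the bounded Lipschitz distance.
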